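# The minimax error rate of high-dimensional normal discrimination under targeted outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outliers in a training sample may be chosen with the observation to be classified in mind. We determine the smallest error rate that can be guaranteed against such targeted outliers, for two normal populations with unknown means and unknown common covariance matrix. The Mahalanobis distance and the prior probabilities are fixed, the dimension $p$ tends to infinity, the sample size satisfies $n/p\to\infty$, and the outlier fraction satisfies $\varepsilon\sqrt p\to\tau<\infty$. If the adversary knows the true group of the target, the minimax error rate tends to the Bayes error rate at an explicitly reduced Mahalanobis distance. If not, it has another explicit limit, whose excess over the Bayes error rate is of second order in $\tau$. Both limits are approached by a smoothed partial quadrant correlation, recomputed for each observation to be classified. In contrast, if $\tau>0$ and $n=o(p^{3/2})$, no hyperplane fitted in advance improves asymptotically on a constant rule in the worst case, whichever estimator is used.

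*Keywords:* Classification, Data poisoning, Error rate, Logistic regression, Minimax, Quadrant correlation, Robustness.
*MSC:* 62H30, 62F35, 62C20.

## 1 Introduction

The usual way to protect a discriminant rule against outliers is to estimate its coefficients robustly. Croux, Haesbroeck and Joossens (2008) studied this approach for logistic discrimination. At the normal discrimination model, they showed that the influence function of the error rate is zero, so that a fraction $\varepsilon$ of outliers at a fixed location costs an amount of order $\varepsilon^2$. They also derived a diagnostic for harmful training observations.

In that analysis the contamination is fixed before the new observation is drawn. An applicant who can plant records in a database is in a different position, since he needs to change only the decision on his own case. This paper asks what error rate can be guaranteed when the outliers may depend on the observation to be classified, and which rule guarantees it.

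We answer both questions at the normal discrimination model, with fixed Mahalanobis distance and priors, when $p\to\infty$ and $n/p\to\infty$. For the best rule, the outliers do exactly as much harm as a displacement of the discriminant score of the target by an explicit multiple of $\varepsilon\sqrt p$ (Theorems 1 and 2). Robust estimation of a hyperplane is not enough. Any number of outliers of larger order than $(n/p)^2$ defeats every linear rule, whereas our rule tolerates a number of order $n/\sqrt p$ (Theorem 3). The attack on linear rules leaves the distribution of the training sample unchanged, so no diagnostic based on that sample alone can detect it.

Targeted contamination is known in learning theory as instance-targeted poisoning. Without distributional assumptions, the optimal excess error for a class of VC dimension $p$ is of order $\varepsilon p$ for noiseless labels (Hanneke et al. 2022). In general it is $\sqrt{\varepsilon p}$ up to logarithms (Chornomaz et al. 2025). These guarantees are void when $\varepsilon p$ is large. The scale $\varepsilon\asymp p^{-1/2}$ appears in Gao, Karbasi and Mahmoody (2021), for noiseless halfspaces under the uniform distribution on the sphere. Here the groups overlap, the covariance matrix is unknown, and the limiting error rate is found exactly. The estimators of Chen, Gao and Ren (2018) have error $O(\varepsilon+\sqrt{p/n})$. Their bound controls the score of the target only when $n$ is at least of order $p^2$, and without the sharp constant.

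Several of our ingredients are known. Lower bounds from overlapping contamination neighbourhoods go back to Huber (1964); see also He and Simpson (1993). Pairing the two populations is used for perturbations of the test point by Bhagoji, Cullina and Mittal (2019). Products of residuals are a standard way to remove nuisance parameters (e.g. Chernozhukov et al. 2018), and the quadrant correlation is studied in Blomqvist (1950). The proof of Theorem 3 uses the correlation between an estimator and its sampling noise, as in tracing attacks (Dwork et al. 2015); see Iverson et al. (2026) for related work on the sensitivity of estimators. Our main device is to use the *saddle value* of a bounded criterion as the statistic. An outlier can move that value by no more than its own term, however it affects the $2p$ fitted coefficients.

Section 2 defines the model, the error rates and the estimator. Section 3 states the three theorems. Section 4 treats logistic scores and computation, and Section 5 concludes. The proofs are in the Appendix.

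## 2 Targeted Contamination and Error Rate

### 2.1 The normal discrimination model

Fix $\Delta>0$ and positive priors $\pi_0,\pi_1$, and put $\theta=\log(\pi_1/\pi_0)$. Let $\mathcal H_p$ be the set of all distributions $H$ of $(X,Y)$ with
$$P(Y=y)=\pi_y,\qquad X\mid Y=y\sim N_p(\mu_y,\Sigma),\qquad (\mu_1-\mu_0)^t\Sigma^{-1}(\mu_1-\mu_0)=\Delta^2 .$$
An affine transformation, depending on $H$, maps $X$ to *canonical coordinates* $(T,W)$. Here
$$T=\Delta(Y-\tfrac12)+\zeta ,$$
and $Y$, $\zeta\sim N(0,1)$ and $W\sim N_{p-1}(0,I)$ are independent. We call $T$ the discriminant score. The log odds are $\theta+\Delta T$, so the Bayes rule compares $T$ with $t_B=-\theta/\Delta$.

With $\phi$ the standard normal density, write $q_1(t)=\pi_1\phi(t-\Delta/2)$ and $q_0(t)=\pi_0\phi(t+\Delta/2)$. The Bayes error rate at distance $D\ge0$ is
$$e(D)=\int\min\{\pi_1\phi(t-D/2),\ \pi_0\phi(t+D/2)\}\,dt .$$
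In particular $e(0)=\min(\pi_0,\pi_1)$ is the error rate of the best constant rule.

### 2.2 Error rates

A target $(X_0,Y_0)$ is drawn from $H$, and $X_0$ has canonical coordinates $(T_0,W_0)$. Each of the $n$ positions of the training sample is marked independently with probability $\varepsilon$. The unmarked positions receive independent draws from $H$, called genuine. An adversary fills the marked positions with arbitrary pairs $(x,y)$.

An *informed* adversary sees $H$, the marks, the genuine observations, $X_0$ and $Y_0$. A *blind* adversary sees all of these except $Y_0$. Both may randomise.

A rule $\psi$ is any measurable, possibly randomised, function of the training sample and $X_0$ with values in $\{0,1\}$. It does not see the marks. We write $\mathrm{ER}_I(\psi)$ for the supremum of $P(\psi\ne Y_0)$ over $H\in\mathcal H_p$ and all informed adversaries, and $\mathrm{ER}_B(\psi)$ for the same supremum over blind adversaries. Unless stated otherwise, limits are taken with
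$$p\to\infty,\qquad n/p\to\infty,\qquad \varepsilon\sqrt p\to\tau\in[0,\infty).\tag{1}$$

### 2.3 A saddle point estimator of the score

Let $h(u)$ and $g(s,y)$ be bounded by one in absolute value, with three bounded derivatives in $u$ and $s$. Let $U\sim N(0,1)$. We call $(h,g)$ *admissible* if $h$ is odd, $E[Uh(U)]>0$, $g_s=\partial g/\partial s<0$, and some $f^*=c_0+c_1T$ with $c_1>0$ solves
$$E\,g(f^*,Y)=E\,[T\,g(f^*,Y)]=0.\tag{2}$$
The main example, for small $\eta>0$, is
$$h(u)=\tanh(u/\eta),\qquad g(s,y)=\tanh\{(y-\tfrac12-s)/\eta\}.\tag{3}$$

For affine functions $a,b$ on $\mathbb R^p$ with $a(X_0)=\sqrt p$ and $b(X_0)=0$, consider
$$M(a,b)=\frac1n\sum_{i=1}^n h\big(a(X_i)\big)\,g\big(b(X_i),Y_i\big).\tag{4}$$
For $h(u)=u$ and $g(s,y)=y-\frac12-s$, the stationary value of $M$ is a partial covariance between the label and the coordinate pointing to $X_0$. It is a positive multiple of the least squares prediction of $Y_0-\frac12$, so its sign gives Fisher's rule for equal group sizes. The choice (3) replaces this covariance by a smoothed quadrant correlation.

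To locate the relevant stationary point we use pilot estimates $\tilde\mu_0,\tilde\mu_1,\tilde\Sigma$, which define a normal model $\tilde H$ with priors $\pi_y$. Their error is
$$\delta=\sum_y|\Sigma^{-1/2}(\tilde\mu_y-\mu_y)|+\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|_{\rm op}.$$
We require a deterministic radius $\rho\to0$ such that, for every sequence of models and adversaries,
$$\delta+\sqrt{p/n}+p^{-1/2}=o_P(\rho).\tag{5}$$
Lemma 1 provides such a pilot under (1).

With $\tilde\mu=(\tilde\mu_0+\tilde\mu_1)/2$, the starting functions are
$$\tilde a(x)=\sqrt p\,\frac{(X_0-\tilde\mu)^t\tilde\Sigma^{-1}(x-\tilde\mu)}{(X_0-\tilde\mu)^t\tilde\Sigma^{-1}(X_0-\tilde\mu)},\qquad \tilde b=\tilde f-\frac{\tilde f(X_0)}{\sqrt p}\,\tilde a ,$$
where $\tilde f(x)=c_0+c_1(\tilde\mu_1-\tilde\mu_0)^t\tilde\Sigma^{-1}(x-\tilde\mu)/\Delta$. Let $B$ be the set of affine functions $f$ with $f(X_0)=0$ and $E_{\tilde H}f(X)^2\le\rho^2$. Define
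$$V=\min_{\xi\in B}\ \max_{\xi'\in B}\ M(\tilde a+\xi+\xi',\ \tilde b-\xi+\xi'),\qquad \hat T=\frac{\sqrt p\,V/\lambda-c_0}{c_1},\tag{6}$$
where $\lambda=E[Uh(U)]\,E|g_s(f^*,Y)|$.

## 3 Minimax Error Rate

### 3.1 The exact limit

The limit involves the least absolute deviation error in predicting the label from the score. Put
$$m=\min_{\alpha,\beta\in\mathbb R}E|Y-\alpha-\beta T|>0,\qquad r=\sqrt{\frac\pi2}\ \frac{\tau}{\Delta m},$$
and, for $d\ge0$,
$$J(d)=\min_{0\le x\le d}\ \int_{t_B-x}^{t_B-x+d}|q_1(t)-q_0(t)|\,dt .$$

**Theorem 1** *Under (1),*
$$\inf_\psi\mathrm{ER}_I(\psi)\ \longrightarrow\ e\big((\Delta-2r)_+\big),\qquad\quad \inf_\psi\mathrm{ER}_B(\psi)\ \longrightarrow\ e(\Delta)+J(2r).$$
*Both limits are approached, as $\eta\downarrow0$, by comparing $\hat T$ from (3) and (6) with a fixed, possibly infinite, threshold. The lower bounds hold for every sequence of sample sizes.*

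The lower bounds use only independent sampling from $(1-\varepsilon)H+\varepsilon R$, with $R$ depending on $H$ and the target. Thus the theorem also holds in the classical gross error model with targeted $R$. Seeing the genuine observations gains the adversary nothing in the limit.

Against an informed adversary, one can improve asymptotically on a constant rule if and only if
$$\tau<\tau^*=\frac{\Delta^2m}{\sqrt{2\pi}} .\tag{7}$$
So $\tau^*/\sqrt p$ is the highest possible breakdown point of the error rate under this form of contamination.

Put $K=q_1(t_B)=\pi_1\phi(\theta/\Delta+\Delta/2)$. We have $e'(\Delta)=-K$ and $|q_1-q_0|(t)\sim K\Delta|t-t_B|$ near $t_B$. As $\tau\downarrow0$, the two limits therefore exceed $e(\Delta)$ by amounts equivalent to
$$\frac{\sqrt{2\pi}\,K}{\Delta m}\,\tau\qquad\text{and}\qquad \frac{\pi K}{2\Delta m^2}\,\tau^2 .$$
The second order behaviour found by Croux, Haesbroeck and Joossens thus survives for a blind adversary, on the scale $\varepsilon^2p$. It is lost for an informed one.

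### 3.2 Accuracy of the saddle point estimator

The upper bounds follow from a guarantee on the score itself.

**Theorem 2** *Assume (1) and (5), and let $(h,g)$ be a fixed admissible pair. For every sequence of models in $\mathcal H_p$ and of informed adversaries,*
$$|\hat T-T_0|\le r_{h,g}+o_P(1),\qquad r_{h,g}=\frac{\tau}{\Delta\,E[Uh(U)]\,E[Y g(f^*,Y)]}.\tag{8}$$
*If $\sup|h|=\sup|g|=1$, then for any $r'<r_{h,g}$ an adversary can displace $\hat T$ from $T_0$ by at least $r'$, in the direction of its choice, with probability tending to one.*

The pilot's own estimate of $T_0$ is only guaranteed to within $O_P(\delta\sqrt p)$, which may diverge. This does no harm, because the pilot only delimits the region in (6). The saddle value of the leading part of $M$ is the same on every such region that contains its saddle point.

### 3.3 Linear rules

Call a rule *linear* if it has the form $I(\hat\alpha+\hat\beta^tX_0>0)$, where $(\hat\alpha,\hat\beta)$ is computed from the training sample without $X_0$, possibly with randomisation. This includes Fisher's rule with any robust location and scatter estimates. It also includes logistic discrimination based on maximum likelihood, on the estimator of Bianco and Yohai (1996), or on their weighted versions.

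**Theorem 3** *Let $p\to\infty$, $n/p\to\infty$ and $\varepsilon p^2/n\to\infty$. Every sequence of linear rules satisfies*
$$\liminf\ \mathrm{ER}_B(\psi)\ge\min(\pi_0,\pi_1).$$
*This holds even if $\Sigma=I$ is known. The adversary can be chosen so that the training sample, considered without the target, is exactly an i.i.d. sample from $H$.*

For example, take $n\sim p^{5/4}$ and $\varepsilon=p^{-2/3}$. No linear rule then improves on a constant rule in the limit, while thresholding $\hat T$ attains the Bayes error rate.

## 4 Logistic scores and computation

### 4.1 The price of a logistic score

Let $F$ be the logistic distribution function. A score is conditionally unbiased for the logistic model, in the sense of Künsch, Stefanski and Carroll (1989), if
$$F(s)g(s,1)+\{1-F(s)\}g(s,0)=0\quad\text{for all }s.$$
Then (2) holds with $f^*=\theta+\Delta T$. Since $|g|\le1$, we have $F(s)g(s,1)\le\min\{F(s),1-F(s)\}$, and so $E[Yg(f^*,Y)]\le e(\Delta)$. Equality is approached as $\eta\downarrow0$ by the admissible scores
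$$g(s,1)=(1+e^{s/\eta})^{-\eta},\qquad g(s,0)=-g(-s,1).$$
The case $\eta=1$ is the maximum likelihood score.

By Theorem 2, the best breakdown constant of (6) over logistic scores is given by (7) with $e(\Delta)$ in place of $m$. Table 1 compares the two constants. For equal priors, a one-dimensional minimisation gives $m=\Phi(c)-\frac12$, where $c$ solves $\Delta\{\Phi(c)-\frac12\}=2\phi(c)$. As $\Delta$ grows, $\tau^*\sim\Delta/\pi$, whereas the logistic constant tends to zero.

*Table 1: Limiting breakdown values of $\varepsilon\sqrt p$, for equal priors and an informed adversary.*

| $\Delta$ | $e(\Delta)$ | $m$ | optimal, $\tau^*$ | best logistic score in (6) |
|---|---|---|---|---|
| 1 | 0.309 | 0.386 | 0.15 | 0.12 |
| 2 | 0.159 | 0.289 | 0.46 | 0.25 |
| 4 | 0.023 | 0.179 | 1.14 | 0.15 |

### 4.2 Computation

Leverage points cannot move $V$ much, but they can make (6) hard to compute. A weighting step removes this difficulty. It is a version of the filter of Diakonikolas et al. (2019), tuned so that the sharp constant is preserved.

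**Proposition 1** *Assume the conditions of Theorem 2. Given the pilot, at most $n+1$ eigendecompositions of order $p+1$ yield weights $w_i\in[0,1]$ for the terms of (4) such that (8) remains valid. With probability tending to one, the weighted problem (6) is strongly convex-concave, and $O(\log p)$ projected gradient steps give $V$ to within $1/p$.*

The pilot of Lemma 1 is not known to be computable in polynomial time. An alternative is the algorithm of Diakonikolas et al. (2019). From $\mathrm{poly}(p,1/\kappa)$ normal observations, of which a fraction $\kappa$ is corrupted, it estimates the distribution to total variation error $O(\kappa\,\mathrm{polylog}(1/\kappa))$, in polynomial time and with probability at least $1-\kappa$. Applied in each group with $\kappa=p^{-1/4}$, it gives (5) with $\rho=p^{-1/8}$. Hence the whole procedure runs in polynomial time once $n$ exceeds a fixed power of $p$.

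## 5 Conclusion

At the normal discrimination model and in the regime (1), the best achievable error rate under targeted outliers is determined by the single displacement $r$. It is approached by a bounded analogue of the partial covariance behind Fisher's rule. When $\tau>0$ and $n=o(p^{3/2})$, no estimator of a single hyperplane achieves it.

The results are asymptotic in $p$ and rely on normality. They concern outliers that are added, not genuine observations that are selectively removed. We have not determined the minimax error rate when $n/p$ stays bounded, nor the best error rate of linear rules when $n$ is of order $p^{3/2}$ or larger.

## Appendix

Constants $c,C$ may depend on $\Delta,\pi_1,h,g$, but not on $p$ or $n$. Let $k$ be the number of marked positions and $N=n-k$. Under (1), $k\sqrt p/n\to\tau$ in probability, because its variance is at most $\varepsilon p/n$.

**Lemma 1** *Under (1) there is a pilot satisfying (5) with $\rho=(p/n+1/p)^{1/4}$.*

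*Proof.* Measure the distance between distributions by their largest difference on the sets $\{Y=y,\ f(X)\le0\}$ with $f$ affine. These sets have VC dimension $O(p)$. The empirical distribution is therefore within $k/n+O_P(\sqrt{p/n})=O_P(\rho^2)$ of $H$. Choose $\tilde H$ in a countable dense subset of $\mathcal H_p$ to minimise the distance to the empirical distribution, up to $1/n$. Then $\tilde H$ is within $O_P(\rho^2)$ of $H$.

Let $f(X)$ be $N(0,1)$ in group $y$ under $H$, and $N(\mu',\sigma'^2)$ under $\tilde H$. Comparing the two distribution functions at $0$ and $1$ gives $|\mu'|+|\sigma'-1|=O_P(\rho^2)$, uniformly in $f$. Thus $\delta=O_P(\rho^2)$. $\square$

We now adapt the canonical coordinates to the target. Put $\ell=|W_0|=\sqrt p+O_P(1)$ and $U=W^tW_0/\ell$, and let $W_\perp$ contain the other $p-2$ orthonormal coordinates of $W$. Write
$$z=(1,T,W_\perp^t)^t\in\mathbb R^p,\qquad \bar z=(z^t,U)^t .$$
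The target has $z_0=(1,T_0,0,\dots,0)^t$ and $U$-coordinate $\ell$. Given the target and the marks, the genuine $(z_i,U_i,Y_i)$ are i.i.d. Their law does not depend on the target, and $U_i\sim N(0,1)$ is independent of $(z_i,Y_i)$.

We identify an affine function with its coefficient vector on $\bar z$. Let $\mathbb P_N$ denote the average over the genuine observations, and put $M_0(a,b)=\mathbb P_N\,h(a)g(b,Y)$.

**Lemma 2** *Under (1):*

1. *For a uniformly bounded function $\omega(\bar z,Y)$, $\|\mathbb P_N\,\omega\bar z\bar z^t-E\,\omega\bar z\bar z^t\|_{\rm op}=o_P(1)$.*
2. *If $L\to\infty$, then $\sup_{|v|=1}\mathbb P_N\,(v^t\bar z)^2I(|v^t\bar z|>L)=o_P(1)$.*
3. *On a ball of radius $\rho'\to0$ around $(a,b)=(U,f^*)$, the Hessian of $M_0$ is uniformly within $o_P(1)$, in operator norm, of its expectation at the centre.*

*Proof.* (i) The variables $\omega\,(v^t\bar z)^2$ with $|v|=1$ are uniformly subexponential. Bernstein's inequality on a $1/4$-net of at most $9^{p+1}$ points gives the bound $O_P(\sqrt{p/N})$.

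(ii) By (i), with probability tending to one, at most $j=\lceil CN/L^2\rceil$ terms are nonzero for any $v$. A matrix formed by $j$ given rows $\bar z_i^t$ has independent subgaussian entries, and its mean has norm $O(\sqrt j)$. Its norm is thus at most $C(\sqrt j+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.4.5). Take $t^2=j\log(eN/j)+p$ and a union bound over the sets of rows. The supremum is then at most $C\{j\log(eN/j)+p\}/N\to0$.

(iii) The second derivatives of $h(u)g(s,y)$ are bounded and Lipschitz. So the Hessian at $(a,b)$ differs from the one at the centre by at most
$$C\sup_{|v|=1}\mathbb P_N\,(v^t\bar z)^2\min\{1,\ |a(X)-U|+|b(X)-f^*|\}.$$
Split the average according to whether $|v^t\bar z|\le L=\rho'^{-1/4}$. The first part is $O_P(L^2\rho')$ by (i), and the second is $o_P(1)$ by (ii). At the centre, apply (i) to each block of the Hessian. $\square$

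For $\xi,\xi'\in\mathbb R^p$ define
$$G(\xi,\xi')=M_0\big(U+(\xi+\xi')^tz,\ f^*+(\xi'-\xi)^tz\big),$$
and let $D=\{\xi:|\xi|\le\sqrt\rho\}$.

**Lemma 3** *With probability tending to one, $G$ is strongly convex in $\xi$ and strongly concave in $\xi'$ on $D\times D$, with modulus bounded away from zero. Its saddle point $(\hat\xi,\hat\xi')$ has norm $O_P(\sqrt{p/n})$, and its saddle value is $O_P(n^{-1/2})$.*

*Proof.* Since $h$ is odd, $Eh(U)=Eh''(U)=0$. Also $Eh'(U)=E[Uh(U)]>0$. The expected Hessians of $G$ at the origin, in $\xi$ and in $\xi'$, are therefore $\Gamma$ and $-\Gamma$, where
$$\Gamma=2\,Eh'(U)\ E\big[|g_s(f^*,Y)|\,zz^t\big].$$
This matrix consists of a fixed positive definite $2\times2$ block and a fixed positive multiple of $I_{p-2}$. Lemma 2(iii) gives the first claim, and a saddle point exists on that event.

By (2) and $Eh(U)=0$, the gradient $\nabla$ of $G$ at the origin has mean zero. Hence $|\nabla|=O_P(\sqrt{p/n})$. The saddle inequalities give $G(\hat\xi,0)\le G(0,\hat\xi')$. With strong convexity and concavity, this yields
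$$c\,(|\hat\xi|^2+|\hat\xi'|^2)\le|\nabla|\,(|\hat\xi|+|\hat\xi'|),$$
which proves the second claim.

For the third, condition on the target and the marks. Let $\bar v=\min_\xi\max_{\xi'}G$ and $\underline v=\max_{\xi'}\min_\xi G$, both over $D\times D$. Replacing one observation changes $G$ uniformly by at most $2/N$. So $\mathrm{Var}(\bar v)\le2/N$ by the Efron-Stein inequality.

Changing the signs of all $U_i$ preserves the law of the sample and turns $G(\xi,\xi')$ into $-G(-\xi',-\xi)$. Thus $\bar v$ has the same law as $-\underline v$. Since $\bar v=\underline v$ with probability tending to one, both $P(\bar v\ge0)$ and $P(\bar v\le0)$ are at least $\frac12-o(1)$. Chebyshev's inequality now gives $E\bar v=O(N^{-1/2})$, and so $\bar v=O_P(n^{-1/2})$. $\square$

**Proof of Theorem 2.** Every pair with $a(X_0)=\sqrt p$ and $b(X_0)=0$ has a unique representation
$$a=(1+\kappa_1)U+\alpha^tz,\qquad b=f^*+\beta^tz+\kappa_2U,$$
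with $\alpha,\beta\in\mathbb R^p$ and
$$\kappa_1=\frac{\sqrt p-\alpha^tz_0}{\ell}-1,\qquad \kappa_2=-\frac{f^*(X_0)+\beta^tz_0}{\ell}.$$
Use the coordinates $\xi=(\alpha-\beta)/2$ and $\xi'=(\alpha+\beta)/2$.

*The region.* In canonical coordinates, $\tilde a-U$ and $\tilde f-f^*$ have norm $O_P(\delta+p^{-1/2})$. The number $\tilde f(X_0)/\sqrt p$ is of the same order. By (5), the coordinates of $(\tilde a,\tilde b)$ are thus $o_P(\rho)$.

A function vanishing at $X_0$ has the form $\gamma^tz-(\gamma^tz_0/\ell)U$. With probability tending to one, its $L^2(\tilde H)$ norm lies between $c|\gamma|$ and $C|\gamma|$ for all $\gamma$. So (6) is a min-max over a product $D_1\times D_2$, where each factor contains the centred ball of radius $c\rho$ and lies in that of radius $C\rho$.

By Lemma 3 and (5), with probability tending to one, this product lies in $D\times D$ and contains $(\hat\xi,\hat\xi')$. The saddle inequalities remain true on it. Hence, however the pilot depends on the data,
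$$\min_{D_1}\max_{D_2}G=G(\hat\xi,\hat\xi')=O_P(n^{-1/2})=o_P(p^{-1/2}).\tag{9}$$

*The signal.* Uniformly on $D_1\times D_2$, we have $\kappa_1=O_P(p^{-1/2})$ and $\sqrt p\,\kappa_2=-f^*(X_0)+o_P(1)$. The partial derivatives of $M_0$ in $\kappa_1$ and $\kappa_2$ are
$$\mathbb P_N\,Uh'(a)g(b,Y)\qquad\text{and}\qquad \mathbb P_N\,Uh(a)g_s(b,Y).$$
Within distance $C\rho$ of $(U,f^*)$ they vary by $O_P(\rho)$. This follows from the Lipschitz property, the Cauchy-Schwarz inequality and Lemma 2(i). At $(U,f^*)$ they converge to $0$ and $-\lambda$. The mean value theorem gives, uniformly on $D_1\times D_2$,
$$M_0=G+\lambda f^*(X_0)/\sqrt p+o_P(p^{-1/2}).\tag{10}$$

*The outliers.* We have $|M-(N/n)M_0|\le k/n$ everywhere. A uniform perturbation changes a min-max by at most its supremum. So (9) and (10) give
$$|\sqrt p\,V-\lambda(c_0+c_1T_0)|\le\tau+o_P(1).$$
By (2) and Gaussian integration by parts,
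$$0=E[Tg]=\Delta E[Yg]+E[\zeta g]=\Delta E[Yg]-c_1E|g_s| .$$
Thus $\lambda c_1=\Delta E[Uh(U)]E[Yg]$, which proves (8).

For the last claim, place all outliers at a fixed point $(T,U,W_\perp)=(t,u,0)$ with label $y$. They contribute $(k/n)\{h(u)g(c_0+c_1t,y)+o_P(1)\}$ to $M$, uniformly on $D_1\times D_2$. The product $hg$ can be made arbitrarily close to $1$ or to $-1$. $\square$

The lower bounds use a least favourable family indexed by the unit sphere. Since $\Delta(Y-\frac12)=T-\zeta$,
$$\Delta m=\min_{\alpha,\beta}E|\beta T-\alpha-\zeta| .$$
For $\beta\le0$, multiplying by $-\mathrm{sign}(\zeta)$ shows that the expectation is at least $(1-\beta)E|\zeta|\ge E|\zeta|$. At $(\alpha,\beta)=(0,0)$ it equals $E|\zeta|$, and its derivative in $\beta$ is $-E|\zeta|<0$. The minimising $\beta$ is therefore positive. Hence there are $\sigma>0$ and $t_*$ with
$$E|\sigma^2(T-t_*)-\zeta|=\Delta m.$$

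For a unit vector $u$, let $H_u\in\mathcal H_p$ be the law of $(X,Y)$ with $X=\sigma(T-t_*)u+W$, where $W$ is standard normal on $u^\perp$. Its density has the form $\phi_p(x)\,j_y(u^tx)$, where $\phi_p$ is the $N_p(0,I)$ density and
$$(\log j_Y)'(u^tX)=\{\sigma^2(T-t_*)-\zeta\}/\sigma .$$
When $u$ moves along a great circle at unit speed, the derivative of the log density is this variable times an independent standard normal variable. Its mean absolute value is $\sqrt{2/\pi}\,\Delta m/\sigma$. Integrating along the circle,
$$d_{TV}(H_u,H_{u'})\le\frac{\Delta m}{\sigma\sqrt{2\pi}}\ \angle(u,u').\tag{11}$$

Suppose that $H=H_u$ and $T_0=t$. We define the *attack towards* $t'$ as follows. Put $s=\sigma(t-t_*)$ and $s'=\sigma(t'-t_*)$. Since $u^tX_0=s$, there is a unit vector $v\perp X_0$ with
$$u=\frac{s}{|X_0|^2}X_0+\Big(1-\frac{s^2}{|X_0|^2}\Big)^{1/2}v.\tag{12}$$
Define $u'$ by the same formula, with $s'$ in place of $s$. If $u'$ exists and $d_{TV}(H_u,H_{u'})\le\varepsilon$, the probability measure
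$$Q=\frac{\max(H_u,H_{u'})}{1+d_{TV}(H_u,H_{u'})}$$
dominates $(1-\varepsilon)H_u$. The adversary then draws the outliers independently from $\{Q-(1-\varepsilon)H_u\}/\varepsilon$, so that the training sample is i.i.d. from $Q$. Otherwise it draws them from $H_u$.

**Lemma 4** *Let $u$ be uniform on the sphere, and let $A(t,t')$ be the probability that $\psi=1$, given $T_0=t$, under the attack towards $t'$. If $t,t'$ are fixed and $|t-t'|<2r$, then $A(t,t')-A(t',t)\to0$, for any rules and any sample sizes.*

*Proof.* Given $T_0=t$, the vector $X_0$ is spherically symmetric with $|X_0|^2\sim s^2+\chi^2_{p-1}$. Given also $X_0$, the vector $v$ in (12) is uniform on the unit sphere of $X_0^\perp$. The total variation distance between $s^2+\chi^2_{p-1}$ and $s'^2+\chi^2_{p-1}$ tends to zero. We can therefore couple the two experiments so that they share $(X_0,v)$ with probability tending to one.

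On this event they involve the same pair $\{u,u'\}$, and
$$\angle(u,u')=\Big|\arcsin\frac{s}{|X_0|}-\arcsin\frac{s'}{|X_0|}\Big|=\frac{\sigma|t-t'|+o_P(1)}{\sqrt p}.$$
Now $|t-t'|<2r$ means that $|t-t'|\Delta m/\sqrt{2\pi}<\tau$. By (11), $d_{TV}(H_u,H_{u'})\le\varepsilon$ with probability tending to one. In both experiments the rule then receives the same $X_0$ and a sample from the same $Q$. $\square$

**Proof of Theorem 1.** *Lower bounds.* If $\tau=0$, the adversary draws from $H$ and the Bayes bound applies. Let $\tau>0$. We bound the supremum over $\mathcal H_p$ from below by the average over $H_u$.

For the informed adversary, fix $0<d<\min(2r,\Delta)$. It attacks towards $T_0-d$ if $Y_0=1$, and towards $T_0+d$ if $Y_0=0$. The error probability is at least
$$\int\min\{q_1(t),q_0(t-d)\}\,\{1-A(t,t-d)+A(t-d,t)\}\,dt .$$
By Lemma 4 and dominated convergence, this tends to $e(\Delta-d)$. Now let $d\uparrow\min(2r,\Delta)$.

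For a blind adversary, $\psi$ and $Y_0$ are independent given $H$ and $X_0$. Hence
$$P(\psi\ne Y_0)=e(\Delta)+\int|q_1-q_0|(t)\ P\{\psi\ne I(t>t_B)\mid T_0=t\}\,dt.\tag{13}$$
Fix $0<d<2r$. Let $J_-(x)$ and $J_+(x)$ be the integrals of $|q_1-q_0|$ over $[t_B-x,t_B]$ and $[t_B,t_B+x]$. Both are continuous and strictly increasing. For $0<\omega<J(d)$, pair the points
$$t_-(\omega)=t_B-J_-^{-1}(\omega),\qquad t_+(\omega)=t_B+J_+^{-1}\big(J(d)-\omega\big).$$
Here $x=J_-^{-1}(\omega)<d$, and $J_-(x)+J_+(d-x)\ge J(d)$ by the definition of $J$. So $t_+$ is well defined and $t_+-t_-\le d$.

Let the adversary attack each paired score towards its partner. The integral in (13) is then at least
$$\int_0^{J(d)}\{A(t_-,t_+)+1-A(t_+,t_-)\}\,d\omega ,$$
which tends to $J(d)$ by Lemma 4. Now let $d\uparrow2r$.

*Upper bounds.* Take (3) with $\eta<\min(m,\sqrt{2/\pi})$. Let $(c_0,c_1)$ minimise the convex and coercive function $E\log\cosh(R/\eta)$, where $R=Y-\frac12-c_0-c_1T$. Then (2) holds. Since $x\tanh(x/\eta)\ge|x|-\eta$,
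$$E[Yg]=E[Rg]\ge m-\eta,\qquad E[Uh(U)]\ge\sqrt{2/\pi}-\eta .$$
The identity $c_1E|g_s|=\Delta E[Yg]$ gives $c_1>0$, so the pair is admissible. Lemma 1 and Theorem 2 give $|\hat T-T_0|\le r_\eta+o_P(1)$, where
$$r_\eta=\frac{\tau}{\Delta(\sqrt{2/\pi}-\eta)(m-\eta)}\ \longrightarrow\ r\qquad(\eta\downarrow0).$$

Against an informed adversary, use the best constant rule if $2r_\eta\ge\Delta$. Otherwise let $\psi=I(\hat T>t)$ with $t=-\theta/(\Delta-2r_\eta)$. Its limiting error rate is at most
$$\pi_1\Phi(t+r_\eta-\Delta/2)+\pi_0\Phi(-t+r_\eta-\Delta/2)=e(\Delta-2r_\eta).$$

Against a blind adversary, let $t$ be the midpoint of an interval attaining $J(2r_\eta)$. The probability that $T_0$ lies outside this interval and $\psi$ differs from the Bayes decision tends to zero. By (13), the limiting error rate is at most $e(\Delta)+J(2r_\eta)$. Since $e$ and $J$ are continuous, letting $\eta\downarrow0$ completes the proof. $\square$

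**Proof of Theorem 3.** Take $\Sigma=I$ and $\mu_1=-\mu_0=\Delta u/2$, with $u$ uniform on the sphere. Thus $X_0=T_0u+W_0$. Write $(2Y_i-1)X_i=\Delta u/2+Z_i$, and let $Z_i^\perp$ be the projection of $Z_i$ on $u^\perp$. Let $S$ be the set of marked positions. The assumptions imply $\varepsilon n\to\infty$, so $k/(\varepsilon n)\to1$ in probability and we may condition on $k\ge1$. Put
$$Z_S=k^{-1/2}\sum_{i\in S}Z_i^\perp .$$

*The attack.* The adversary draws $\gamma$ uniformly on $[-1,1]$, and $N_1$ standard normal on $u^\perp$. It then draws the marked observations from the law of $k$ genuine observations, conditioned on
$$Z_S=\gamma W_0+\sqrt{1-\gamma^2}\,N_1 .$$
Put $N_2=\sqrt{1-\gamma^2}\,W_0-\gamma N_1$. Given $(u,\gamma,S)$, the vectors $Z_S$ and $N_2$ are independent and standard normal on $u^\perp$. Consequently, given $u$, the training sample is i.i.d. from $H$. Moreover the sample, $S$, $\gamma$, $N_2$ and $(T_0,Y_0)$ are independent given $u$, and
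$$W_0=\gamma Z_S+\sqrt{1-\gamma^2}\,N_2 .$$

The decision $\psi'=I(\hat\alpha+\hat\beta^tW_0>0)$ is independent of $Y_0$, so it errs with probability at least $\min(\pi_0,\pi_1)$. It remains to show that $P(\psi\ne\psi')\to0$. The two decisions agree if $\hat\beta=0$, so we normalise to $|\hat\beta|=1$. They can differ only if
$$\big|\hat\alpha+\gamma\,\hat\beta^tZ_S+\sqrt{1-\gamma^2}\,\hat\beta^tN_2\big|\le|\hat\beta^tu|\,|T_0| .\tag{14}$$

*The size of $\hat\beta^tZ_S$.* Let $\bar X$ and $\bar Z^\perp$ be the averages of all $n$ vectors $(2Y_i-1)X_i$ and $Z_i^\perp$. Given the sample, $\hat\beta$, $u$ and $k$, the set $S$ is a simple random sample. So $\hat\beta^tZ_S$ has conditional mean $\sqrt k\,\hat\beta^t\bar Z^\perp$, and conditional variance at most $n^{-1}\sum_i(\hat\beta^tZ_i^\perp)^2=O_P(1)$.

Write $u=\cos\varphi\ \bar X/|\bar X|+\sin\varphi\ v$, with a unit vector $v\perp\bar X$. The likelihood depends on $u$ only through $u^t\bar X$. Given the sample, $v$ is therefore uniform, and $\hat\beta^tv=O_P(p^{-1/2})$. Also $|\bar X|\to\Delta/2$ in probability, and
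$$\sin^2\varphi=\frac{|\bar Z^\perp|^2}{|\bar X|^2}=\{1+o_P(1)\}\frac{4p}{n\Delta^2}.$$
From $\bar Z^\perp=\bar X-(u^t\bar X)u$ we obtain
$$\hat\beta^t\bar Z^\perp=\frac{|\bar X|}{\cos\varphi}\big(\sin^2\varphi\ \hat\beta^tu-\sin\varphi\ \hat\beta^tv\big).$$
Hence
$$\hat\beta^tZ_S=\{1+o_P(1)\}\,\Lambda\,\hat\beta^tu+O_P(1),\qquad \Lambda=\frac{2p}{\Delta}\sqrt{\frac\varepsilon n}\to\infty .\tag{15}$$

*Conclusion.* On the event $|\hat\beta^tu|\le\Lambda^{-1/2}$, condition on everything except $N_2$. Then $\hat\beta^tN_2$ is normal with variance at least $1-1/\Lambda$. So (14) has conditional probability at most $C\Lambda^{-1/2}|T_0|/\sqrt{1-\gamma^2}=o_P(1)$.

On the complementary event, condition on everything except $\gamma$. Then (14) has conditional probability at most $(|T_0|+|\hat\beta^tN_2|)/|\hat\beta^tZ_S|$, which is $o_P(1)$ by (15). Conditional probabilities are bounded by one, so $P(\psi\ne\psi')\to0$. $\square$

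**Proof of Proposition 1.** Fix a small $\gamma>0$, put $L=p^{1/8}$, and start with all $w_i=1$. Throughout, $f$ ranges over the affine functions with $E_{\tilde H}f^2=1$. Maximise $n^{-1}\sum w_if(X_i)^2$, which is an eigenvalue problem, and stop if the maximum is at most $1+\gamma$. Otherwise put $s_i=f(X_i)^2I(|f(X_i)|>L)$ for the maximiser, multiply each positive $w_i$ by $1-s_i/\max_{j:w_j>0}s_j$, and repeat. Stop also if that denominator is zero. Each update sets a weight to zero, so there are at most $n$ updates.

By Lemma 2 and (5), there is an $\omega=o_P(1)$ such that, for all $f$,
$$\Big|\frac1n\sum_{\rm genuine}f(X_i)^2-1\Big|\le\omega,\qquad \frac1n\sum_{\rm genuine}f(X_i)^2I(|f(X_i)|>L)\le\omega .$$
With probability tending to one, the outliers thus satisfy
$$n^{-1}\sum_{\rm outliers} w_is_i\ge\gamma-\omega-L^2k/n\ge\gamma/2$$
at every update. The genuine observations then lose at most $2\omega/\gamma$ times as much weight as the outliers. Their total loss is at most $2\omega k/\gamma=o_P(n/\sqrt p)$. The weighted criterion is therefore uniformly within $k/n+o_P(p^{-1/2})$ of $(N/n)M_0$, and (8) follows as before.

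Splitting at $|f|=L$ also gives $n^{-1}\sum_{\rm genuine}(1-w_i)f(X_i)^2=o_P(1)$, uniformly in $f$. At termination it follows that $n^{-1}\sum_{\rm outliers}w_if(X_i)^2\le\gamma+o_P(1)$. So the Hessians of the weighted criterion and of $M_0$ differ by at most $C\gamma+o_P(1)$.

A unit direction vanishing at $X_0$ has $U$-coefficient $O_P(p^{-1/2})$. By Lemma 2(iii), the Hessians of the weighted problem (6) in $\xi$ and $\xi'$ are within $C\gamma+o_P(1)$ of $\Gamma$ and $-\Gamma$, and its full Hessian is bounded. For small $\gamma$, the descent-ascent gradient field is thus strongly monotone and Lipschitz, with constants free of $p$. Projected descent-ascent with a small constant step is then a contraction, which gives the stated number of steps. $\square$
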